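\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hyp}{\mathbb{H}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\uu}{\bm{u}}

\title{\textbf{The Fisher--Rao Loss for Regression:\\ Noise Tolerance, Uniqueness and Learning Speed}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In classification, the Fisher--Rao loss has been proposed as a compromise between robustness to label noise and learning speed, and its extension to regression was left open. We carry out this extension for linear output layers that predict a mean and an input-dependent variance, and show that no compromise is needed. Suppose that exact linear labels are replaced by arbitrary values, with any input-dependent probability bounded away from and below $1/2$. Then, for every input distribution, the Fisher--Rao risk decreases along an explicit path from every parameter to the true one. This characterises the loss: every other smooth, non-degenerate, scale-equivariant loss for a mean and a variance has a spurious critical point on some such problem. Natural gradient descent on the Fisher--Rao loss reaches accuracy $\varepsilon$ in dimension $d$, on adversarial inputs, with a number of labels that is nearly linear in $d$, logarithmic in $1/\varepsilon$, and optimal up to a logarithmic factor. When the clean labels are also noisy, a damped version learns both the mean and the unknown noise scale, with logarithmic regret plus a bias of optimal order in the noise rate.

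\vspace{1em}
\noindent\textbf{Keywords:} Fisher--Rao distance, hyperbolic geometry, label noise, loss functions, natural gradient, regression
\end{abstract}

\section{Introduction}\label{sec:intro}

A loss function for data with incorrect labels has two tasks. The incorrect labels should not displace the solution, and a gradient method should find that solution quickly. In classification these requirements appear to conflict: the mean absolute error tolerates label noise but trains slowly, and the cross entropy does the opposite~\cite{ghosh,zhang}. Miyamoto, Meneghetti and Costa~\cite{mmc} built a loss from the Fisher--Rao distance between discrete distributions, and argued that it is a natural intermediate choice. They closed by asking whether the construction extends to regression, for models that output a distribution~\cite{nix}, and what its consequences would be.

Regression with corrupted labels has its own version of the conflict. Assume that each label is replaced by an arbitrary value with probability at most $\eta<1/2$, and that nothing is assumed about the distribution of the inputs. Chen, Koehler, Moitra and Yau~\cite{ckmy} showed that minimising a convex loss of the residual can leave an error that grows with the range of the regression function. Their non-convex objective avoids this, but has spurious local minima once $\eta$ reaches $1/3$, and they approach $1/2$ through a sum-of-squares relaxation. When the clean labels are exact, Diakonikolas, Park and Tzamos~\cite{dpt} recover a linear function from $\tilde O(d^3/(1-2\eta)^2)$ independent examples in general position, by a radial-isotropic transformation followed by linear programming. Rates and computational barriers for contaminated responses are further studied in~\cite{dgkpx}.

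In this work we answer the question of~\cite{mmc}, and find that the resulting loss resolves this conflict. We prove three things.
\begin{enumerate}
\item \emph{Tolerance} (Theorem~\ref{thm:landscape}). With exact clean labels, the Fisher--Rao risk has no spurious critical point, for any input distribution and any noise of rate $\eta<1/2$. With Gaussian or other regular clean labels, every critical point satisfies a distribution-free error bound.
\item \emph{Uniqueness} (Theorem~\ref{thm:unique}). In an infinite-dimensional class that contains the usual smooth losses for a mean and a variance, no other loss has the first of these properties. No metric appears in the hypotheses, so the Fisher--Rao geometry is forced by label noise and gradient training.
\item \emph{Speed} (Theorems~\ref{thm:exact} and~\ref{thm:noisy}). Natural gradient descent, at a cost of $O(d^2)$ operations per example, needs about $d\log(1/\varepsilon)/(1-2\eta)^2$ labels on adversarial inputs. A damped version handles heteroscedastic clean noise. For Gaussian noise it has an optimal bias and a logarithmic remainder, sharpening in expectation the online bound of~\cite{ckmy}.
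\end{enumerate}

The formula we obtain for the loss is a familiar one. It is a Busemann function of the hyperbolic plane and, up to a constant, the negative Cauchy log-likelihood. The link between the two is classical~\cite{douady,mccullagh,fluge}. For a single location and scale this likelihood is unimodal~\cite{copas}. For regression with a common scale it can be multimodal~\cite{gabrielsen}, and its breakdown points are studied in~\cite{mizera}. Fisher--Rao distances between normal distributions have been used for regression in~\cite{verdoolaege}, and Busemann functions for classification in~\cite{atigh}. Our new ingredient is that, when the variance is a quadratic form in the input, one path in parameter space moves the predictions at \emph{all} inputs along Fisher--Rao geodesics. Input-dependent variances are known to hinder training under the Gaussian likelihood~\cite{seitzer,stirn}; here they are what makes it succeed.

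Section~\ref{sec:geom} recalls the geometry of normal distributions. Section~\ref{sec:learning} defines the loss and proves the results on robustness and speed, with one computation deferred to Appendix~\ref{app}. Section~\ref{sec:conclusion} discusses limitations and further questions.

\section{Information Geometry of Normal Distributions}\label{sec:geom}

We identify a point $z=(\mu,\sigma)$ of the half-plane $\Hyp\coloneqq\R\times(0,\infty)$ with the distribution $\Ncal(\mu,\sigma^2/2)$. In these coordinates the Fisher metric is $2(\diff\mu^2+\diff\sigma^2)/\sigma^2$, a multiple of the hyperbolic metric, and the Fisher--Rao distance is~\cite{atkinson,costa}
\begin{equation}\label{eq:dist}
d_\FR(z,z')=\sqrt2\,\operatorname{arccosh}\left(1+\frac{\|z-z'\|^2}{2\sigma\sigma'}\right).
\end{equation}
Throughout, norms and inner products are Euclidean. The geodesics are the vertical lines and the half-circles centred on the axis $\sigma=0$. A real number $y$ is identified with the boundary point $(y,0)$.

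In the coordinates $(\mu,\mu^2+\sigma^2)$ these curves are straight lines, as in the Beltrami--Klein model. The geodesic from $z\in\Hyp$ to a point $z'=(\mu',\sigma')$ with $\sigma'\ge0$ is therefore traced by $z_s=(\mu_s,\sigma_s)$, $s\in[0,1]$, where
\begin{equation}\label{eq:geodesic}
\mu_s=(1-s)\mu+s\mu',\qquad
\sigma_s^2=(1-s)\sigma^2+s\sigma'^2+s(1-s)(\mu'-\mu)^2 .
\end{equation}
Its velocity, for $s<1$, is
\begin{equation}\label{eq:V}
\dot z_s=\frac{V(z_s,z')}{2\sigma_s(1-s)},\qquad
V(z,z')\coloneqq\left(2\sigma(\mu'-\mu),\ (\mu'-\mu)^2+\sigma'^2-\sigma^2\right).
\end{equation}
We use this formula for $V$ for all $z'\in\R^2$. Writing $\overline{z'}\coloneqq(\mu',-\sigma')$ and expanding the squares gives
\begin{equation}\label{eq:Vnorm}
\|V(z,z')\|=\|z-z'\|\,\|z-\overline{z'}\| .
\end{equation}

\section{Learning for Regression}\label{sec:learning}

\subsection{Loss Functions}

One obstacle noted in~\cite{mmc} is that a label $y$ must be turned into a target distribution. We take the target $(y,\tau)$ and let $\tau\to0$. The distance diverges, but the divergent term does not depend on the prediction. From~\eqref{eq:dist}, we define the \emph{Fisher--Rao loss} as
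\begin{equation}\label{eq:loss}
L_\FR(y,z)\coloneqq\lim_{\tau\to0}\left(\frac{d_\FR(z,(y,\tau))}{\sqrt2}+\log\tau\right)
=\log\sigma+\log(1+r^2),\qquad r\coloneqq\frac{y-\mu}{\sigma}.
\end{equation}
Squaring the distance, as in~\cite{mmc}, gives the same loss, because $(d_\FR^2/2-\log^2\tau)/(2\log(1/\tau))$ has the same limit. Differentiating in $z$, we find
\begin{equation}\label{eq:n}
-\sigma\nabla_zL_\FR(y,z)=n(y,z)\coloneqq\left(\frac{2r}{1+r^2},\ \frac{r^2-1}{1+r^2}\right)
=\frac{V(z,(y,0))}{\|z-(y,0)\|^2}.
\end{equation}
This is the unit vector tangent to the geodesic from $z$ to $y$. Every label, however remote, thus pulls the prediction with the same strength.

For comparison, consider losses of the form
\begin{equation}\label{eq:class}
L(y,(\mu,\sigma))=\sigma^q\varphi\left(\frac{y-\mu}{\sigma}\right)+\kappa\log\sigma,
\qquad q,\kappa\in\R,\quad q\kappa=0 .
\end{equation}
A change of the origin or of the unit of the labels alters such a loss only by a positive factor or an additive constant. We call $L$ \emph{admissible} if $\varphi$ is even and of class $C^2$, $\varphi''(0)>0$, and $\partial L/\partial\sigma$ is positive at zero residual and negative at some residual. The last condition says that the loss learns the scale: it asks for a smaller $\sigma$ after a perfect prediction, and for a larger one after some errors. Table~\ref{tab:losses} gives examples. We say that $L$ is \emph{equivalent} to $L_\FR$ if $L(y,(\mu,\sigma))=c_1L_\FR(y,(\mu,c_2\sigma))+c_3$ for constants $c_1,c_2>0$ and $c_3$.

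\begin{table}[h]
\centering
\caption{Admissible losses, each in its customary scale. Here $G\sim\Ncal(0,1)$ and $\nu,p>0$.}
\label{tab:losses}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccc}
\hline
Loss function & $q$ & $\kappa$ & $\varphi(r)$\\ \hline\hline
Gaussian log-loss & $0$ & $1$ & $r^2/2$\\
Student log-loss & $0$ & $1$ & $\frac{\nu+1}{2}\log(1+r^2/\nu)$\\
Continuous ranked probability score & $1$ & $0$ & $\Exp|r-G|-1/\sqrt\pi$\\
Density power score & $-p$ & $0$ & $(1+p)^{-1/2}-(1+1/p)\exp(-pr^2/2)$\\
Hyv\"arinen score & $-2$ & $0$ & $r^2-2$\\
Fisher--Rao ($\nu=1$) & $0$ & $1$ & $\log(1+r^2)$\\ \hline
\end{tabular}
\end{table}

Our model has parameters $\w\in\R^d$ and a symmetric matrix $A\succ0$, and maps a feature vector $\x\in\R^d\setminus\{0\}$ to
\begin{equation}\label{eq:model}
z_{\w,A}(\x)\coloneqq\left(\w^\T\x,\ \sqrt{\x^\T A\x}\right).
\end{equation}
Given also $\w'\in\R^d$ and $A'\succeq0$, set
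\begin{equation}\label{eq:path}
\w_s\coloneqq(1-s)\w+s\w',\qquad
A_s\coloneqq(1-s)A+sA'+s(1-s)(\w'-\w)(\w'-\w)^\T .
\end{equation}
For every $\x$, the prediction $z_{\w_s,A_s}(\x)$ then follows the geodesic~\eqref{eq:geodesic} from $z_{\w,A}(\x)$ to $z_{\w',A'}(\x)$.

\subsection{Robustness to Label Noise}\label{sec:robust}

Fix $\eta<1/2$ and put $\delta\coloneqq1-2\eta$. Under \emph{label noise of rate at most $\eta$}, the law of the observed label given the input is
\begin{equation}\label{eq:noise}
(1-\eta')P+\eta'Q,\qquad 0\le\eta'\le\eta,
\end{equation}
where $P$ is the law of the clean label and $Q$ is arbitrary. All of $P$, $Q$ and $\eta'$ may depend on the input. The threshold $1/2$ cannot be improved, since at that rate two regression functions can generate the same data.

We say that $P$ is \emph{$M$-regular with centre} $z^*=(\mu^*,\sigma^*)$, where $M\ge1$, in either of two cases. In the first, $P$ is the point mass at $\mu^*$ and $\sigma^*=0$; we then call the clean label \emph{exact}. In the second, $\sigma^*>0$, $\Exp_P\,n(y,z^*)=0$, and $P$ has a density bounded by $M$ times the Cauchy density $\sigma^*/\big(\pi((y-\mu^*)^2+\sigma^{*2})\big)$. The centre is then the conformal barycentre of~\cite{douady}.

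For example, let $G$ be symmetric, with a density bounded by a multiple of $1/(1+g^2)$. By continuity, some $c_0>0$ satisfies $\Exp[G^2/(G^2+c_0^2)]=1/2$. For every $\mu^*$ and $s\ge0$, the law of $\mu^*+sG$ is then $M$-regular with centre $(\mu^*,c_0s)$, and $M$ depends only on the law of $G$. For $G\sim\Ncal(0,1)$, Jensen's inequality gives $c_0\le1$. From now on, $C$ denotes a constant that depends only on $M$ and may change from line to line.

\begin{lemma}\label{lem:drift}
Let $y$ have the law~\eqref{eq:noise}, where $P$ is $M$-regular with centre $z^*$. Let $z\in\Hyp$ and $\bar n\coloneqq\Exp\,n(y,z)$.
\begin{enumerate}
\item If $\sigma^*=0$, then $\langle V(z,z^*),\bar n\rangle\ge\delta\|z-z^*\|^2$.
\item In general, for every $z'\in\R^2$,
\begin{equation}\label{eq:drift}
\langle V(z,z'),\bar n\rangle\ge\frac{\delta}{48M^2}\|z-z^*\|^2
-\frac C\delta\left(\|z'-z^*\|^2+\eta'^2\min\{\sigma,\sigma^*\}^2\right).
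\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $D\coloneqq\|z-z^*\|$, $S\coloneqq\|z-\overline{z^*}\|$ and $m\coloneqq\min\{\sigma,\sigma^*\}$. By the triangle inequality, $0\le S-D\le2m$. If $\sigma^*=0$, then $V(z,z^*)=D^2n(\mu^*,z)$ by~\eqref{eq:n}. Its inner product with $n(y,z)$ is $D^2$ for a clean label and at least $-D^2$ for any other. This proves item~1.

For item~2, let $c\coloneqq1/(24M^2)$. We first show that
\begin{equation}\label{eq:two}
\langle V(z,z^*),\bar n\rangle\ge c\delta D^2-\frac{2M}{c}\eta'mD
\qquad\text{and}\qquad
S\|\bar n\|\le3D+2\eta'm .
\end{equation}
If $\sigma^*=0$, these follow from item~1, $S=D$ and $\|\bar n\|\le1$. Suppose that $\sigma^*>0$, and regard points of $\Hyp$ as complex numbers. The map $p\mapsto(p-z^*)/(p-\overline{z^*})$, followed by a rotation, takes $\Hyp$ to the Poincar\'e disc, $z^*$ to $0$, and $z$ to $k\coloneqq D/S\in[0,1)$. It preserves geodesics and angles, and takes the Cauchy law above to the uniform law on the unit circle. A clean label therefore becomes a random point $\omega$ of the circle, with $\Exp\,\omega=0$ and with density at most $M$ relative to the uniform law.

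At $k$, the unit vector pointing to $\omega$ is $(\omega-k)/(1-k\omega)$ and, if $k>0$, the one pointing to $0$ is $-1$. We have
\[
\left|\frac{\omega-k}{1-k\omega}-\omega\right|=\frac{k|\omega^2-1|}{|1-k\omega|}\le2k,
\]
because $|\omega^2-1|=2|\operatorname{Im}\omega|$ and $|1-k\omega|=|\overline\omega-k|\ge|\operatorname{Im}\omega|$. Hence $\|\bar n\|\le2k+\eta'$, which gives the second inequality in~\eqref{eq:two}.

By~\eqref{eq:Vnorm},
\begin{equation}\label{eq:psi}
\langle V(z,z^*),\bar n\rangle\ge DS\big((1-\eta')\psi-\eta'\big),\qquad
\psi\coloneqq\Exp\operatorname{Re}\frac{k-\omega}{1-k\omega}.
\end{equation}
We bound $\psi$ in two ways. The density bound gives $\Pr(|\operatorname{Im}\omega|\le u)\le Mu$, and so $\Exp(\operatorname{Im}\omega)^2\ge1/(3M^2)$. Adding $\Exp\operatorname{Re}\omega=0$ to $\psi$, we get
\[
\psi=\Exp\,\frac{2k(\operatorname{Im}\omega)^2}{|1-k\omega|^2}\ge\frac{k}{6M^2}=4ck .
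\]
Also, $1-\operatorname{Re}\frac{k-\omega}{1-k\omega}$ is non-negative, and has uniform average $1-k$ by the mean value property. Hence $1-\psi\le M(1-k)$.

If $\eta'\le c$, the first bound yields $(1-\eta')\psi-\eta'\ge ck-\eta'(1-k)$. If $\eta'>c$, the second yields $(1-\eta')\psi-\eta'\ge\delta-M(1-k)$. In both cases,
\[
(1-\eta')\psi-\eta'\ge c\delta k-\frac Mc\,\eta'(1-k).
\]
Substituting in~\eqref{eq:psi}, with $Sk=D$ and $S(1-k)\le2m$, completes the proof of~\eqref{eq:two}.

Finally, let $e\coloneqq\|z'-z^*\|$. Then
\[
V(z,z')-V(z,z^*)=2\big(\sigma(\mu'-\mu^*),\ \langle z^*-(\mu,0),z'-z^*\rangle\big)+(0,e^2),
\]
and the first vector on the right has norm at most $2eS$. Using~\eqref{eq:two} and $\|\bar n\|\le1$,
\[
\langle V(z,z'),\bar n\rangle\ge c\delta D^2-\left(\frac{2M}{c}\eta'm+6e\right)D-4e\eta'm-e^2 .
\]
Applying $uD\le c\delta D^2/2+u^2/(2c\delta)$ to the second term gives~\eqref{eq:drift}.
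\end{proof}

Write $n(y,z_{\w,A}(\x))=(a,b)$. By~\eqref{eq:n}, the gradients of the loss in the parameters are
\begin{equation}\label{eq:grad}
\nabla_{\w}L_\FR=-\frac{a\x}{\sigma},\qquad\nabla_AL_\FR=-\frac{b\,\x\x^\T}{2\sigma^2}.
\end{equation}
On compact sets of parameters they are bounded uniformly in $(\x,y)$. Thus the noisy risk
\[
R^\eta(\w,A)\coloneqq\Exp\left[L_\FR(y,z_{\w,A}(\x))-L_\FR(y,z_{\bm0,I}(\x))\right]
\]
is finite and may be differentiated under the expectation, with no moment assumption on inputs or labels.

\begin{theorem}\label{thm:landscape}
Let $\x$ have any distribution on $\R^d\setminus\{0\}$, and let the label noise have rate $\eta(\x)\le\eta<1/2$.
\begin{enumerate}
\item Suppose that the clean label is exactly $\w^{*\T}\x$. For any $(\w,A)$, the risk is strictly decreasing along the path~\eqref{eq:path} to $(\w^*,0)$, and
\[
R^\eta(\w_s,A_s)\le R^\eta(\w,A)+\frac\delta2\log(1-s),\qquad0\le s<1 .
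\]
In particular, $R^\eta$ has no critical point with $A\succ0$.
\item Suppose that the clean label is $M$-regular with centre $z^*(\x)$. At every critical point of $R^\eta$, the prediction $z(\x)=(\mu(\x),\sigma(\x))$ satisfies
\begin{equation}\label{eq:critical}
\Exp\,\frac{\|z(\x)-z^*(\x)\|^2}{\sigma(\x)^2}\le\frac{C}{\delta^2}
\left(\Exp\,\eta(\x)^2+\inf_{\w',\,A'\succeq0}\Exp\,\frac{\|z_{\w',A'}(\x)-z^*(\x)\|^2}{\sigma(\x)^2}\right).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z_s\coloneqq z_{\w_s,A_s}(\x)$ and $z'\coloneqq z_{\w',A'}(\x)$. By~\eqref{eq:V} and~\eqref{eq:n},
\begin{equation}\label{eq:deriv}
\frac{\diff}{\diff s}R^\eta(\w_s,A_s)=-\frac{1}{2(1-s)}\,\Exp\,\frac{\langle V(z_s,z'),n(y,z_s)\rangle}{\sigma_s^2}.
\end{equation}
In item~1, $z'=z^*$ lies on the boundary, so $\|z_s-z^*\|\ge\sigma_s$. Lemma~\ref{lem:drift}, applied conditionally on $\x$, bounds~\eqref{eq:deriv} above by $-\delta/(2(1-s))$, and we integrate. In item~2, the left side of~\eqref{eq:deriv} vanishes at $s=0$ for every $(\w',A')$. Inserting~\eqref{eq:drift} and using $\min\{\sigma,\sigma^*\}\le\sigma$ gives~\eqref{eq:critical}.
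\end{proof}

The infimum in~\eqref{eq:critical} is zero when the clean labels are Gaussian with linear mean and quadratic variance. For small $\eta$, both outputs then have relative error $O(\eta)$ in root mean square. For every $\eta<1/2$, the predicted scale controls the error of the predicted mean. Neither the dimension nor the range of the regression function enters the bound. The proof varies only the output layer, so it also applies at the critical points of a network whose last hidden layer produces $\x$.

We now prove the converse. A loss equivalent to $L_\FR$ has no critical point in the setting of item~1, since rescaling $\sigma$ amounts to rescaling $A$. Every other admissible loss can be stalled at a parameter that mispredicts all inputs.

\begin{theorem}\label{thm:unique}
Let $L$ be an admissible loss that is not equivalent to $L_\FR$. Then there is a finitely supported problem in dimension $d=2$, with exact clean labels $\w^{*\T}\x$ and noise of rate at most some $\eta<1/2$, for which $(\w,A)=(\bm0,I)$ is a critical point of $\Exp\,L(y,z_{\w,A}(\x))$, although $\w^{*\T}\x\neq0$ at every input.
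\end{theorem}

\begin{proof}
Assume that no such problem exists; we show that $L$ is equivalent to $L_\FR$. In this proof, $n(r)=(a(r),b(r))$ denotes $-\nabla_zL(r,z)$ at $z=(0,1)$. By~\eqref{eq:class},
\[
a=\varphi',\qquad b(r)=r\varphi'(r)-q\varphi(r)-\kappa,\qquad b'(r)=ra'(r)+(1-q)a(r).
\]
Both functions are $C^1$, $a$ is odd with $a'(0)>0$, and $b$ is even, negative at $0$ and positive somewhere.

\emph{Step 1: a separating vector.} For $\xi\ne0$, $r\in\R$ and $\eta\in[0,1/2)$, put
\[
(\bar a,\bar b)\coloneqq(1-\eta)n(\xi)+\eta n(r),\qquad g(\xi,r,\eta)\coloneqq(\xi\bar a,\ \bar b,\ \xi^2\bar b)\in\R^3 .
\]
Suppose that a finite convex combination $\sum_i\pi_ig(\xi_i,r_i,\eta_i)$ vanishes. Choose $\Lambda>\max_i|\xi_i|$ and $\w^*=(\Lambda,0)$. Draw $i$ with probability $\pi_i$, and let $\x=\big(\xi_i/\Lambda,\pm\sqrt{1-\xi_i^2/\Lambda^2}\big)$ with a fair sign. The clean label is $\xi_i\neq0$; replace it by $r_i$ with probability $\eta_i$. The noise has rate at most $\max_i\eta_i<1/2$. At $(\bm0,I)$ every prediction is $(0,1)$, and the negative gradients of the risk in $\w$ and $A$ are
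\[
\sum_i\pi_i\bar a_i\left(\frac{\xi_i}{\Lambda},0\right)
\qquad\text{and}\qquad
\frac12\sum_i\pi_i\bar b_i\operatorname{diag}\left(\frac{\xi_i^2}{\Lambda^2},\,1-\frac{\xi_i^2}{\Lambda^2}\right).
\]
Both vanish, contrary to our assumption.

Hence $0$ is not in the convex hull of the values of $g$, and some non-zero $(\alpha,\beta_0,\beta)\in\R^3$ has non-negative inner product with all of them. Set $U(\xi)\coloneqq(\alpha\xi,\ \beta_0+\beta\xi^2)$. Letting $\eta\to1/2$, and using continuity at $\xi=0$, we obtain
\begin{equation}\label{eq:star}
\langle U(\xi),\,n(\xi)+n(r)\rangle\ge0\qquad\text{for all }\xi,r\in\R .
\end{equation}

\emph{Step 2: signs.} Taking $r=-\xi$ gives
\begin{equation}\label{eq:signs}
(\beta_0+\beta\xi^2)\,b(\xi)\ge0 .
\end{equation}
Since $b(0)<0$, we have $\beta_0\le0$. If $\beta_0=0$, then $\beta=0$, because $b$ takes both signs away from $0$. Thus $\alpha\ne0$, and dividing~\eqref{eq:star} by $\xi$ and letting $\xi\downarrow0$ gives $\alpha a(r)\ge0$ for all $r$. This is impossible, as $a$ is odd and not identically zero. We may therefore normalise $\beta_0=-1$. As $b$ is positive somewhere, \eqref{eq:signs} forces $\beta>0$, and then
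\begin{equation}\label{eq:zero}
b(\beta^{-1/2})=0 .
\end{equation}

\emph{Step 3: the clean label pulls hardest.} For $\xi\ne0$, let $\hat\xi\coloneqq-1/(\beta\xi)$. Then $U(\hat\xi)=-U(\xi)/(\beta\xi^2)$. Applying~\eqref{eq:star} to the pairs $(\hat\xi,r)$ and $(\xi,\hat\xi)$, we find
\begin{equation}\label{eq:chain}
\langle U(\xi),n(r)\rangle\le-\langle U(\xi),n(\hat\xi)\rangle\le\langle U(\xi),n(\xi)\rangle\qquad\text{for all }r .
\end{equation}
The left side is thus maximal at $r=\xi$, so
\begin{equation}\label{eq:first}
\langle U(\xi),n'(\xi)\rangle=\alpha\xi a'(\xi)+(\beta\xi^2-1)b'(\xi)=0 .
\end{equation}
If $\alpha=0$, this makes $b$ constant; hence $\alpha\ne0$. Dividing~\eqref{eq:first} by $\xi$ and letting $\xi\to0$ gives $(\alpha-2+q)a'(0)=0$. Thus $\alpha=2-q$, and~\eqref{eq:first} becomes
\begin{equation}\label{eq:ode}
\xi(1-q+\beta\xi^2)\,a'(\xi)=(1-q)(1-\beta\xi^2)\,a(\xi).
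\end{equation}

\emph{Step 4: every label has an opposite.} With $r=\xi$, \eqref{eq:chain} gives $\langle U(\xi),n(\xi)+n(\hat\xi)\rangle=0$. Differentiate this in $\xi$. By~\eqref{eq:first} at $\xi$ and at $\hat\xi$, the terms containing $n'$ vanish, leaving $\langle U'(\xi),n(\xi)+n(\hat\xi)\rangle=0$. The vectors $U(\xi)$ and $U'(\xi)$ have determinant $\alpha(1+\beta\xi^2)\ne0$. Therefore $n(\hat\xi)=-n(\xi)$, and in particular $a(1/(\beta\xi))=a(\xi)$.

For small $\xi>0$ we have $a(\xi)>0$, and $\xi a'(\xi)/a(\xi)\to1$ as $\xi\downarrow0$. By the symmetry just proved, $a(\xi)>0$ for large $\xi$, and $\xi a'(\xi)/a(\xi)\to-1$ as $\xi\to\infty$. By~\eqref{eq:ode}, this limit also equals $-(1-q)$. Hence $q=0$.

Solving~\eqref{eq:ode} now gives $a(\xi)=a'(0)\xi/(1+\beta\xi^2)$, and~\eqref{eq:zero} gives $\kappa=a'(0)/(2\beta)>0$. Up to an additive constant, $L=\kappa\left(\log\sigma+\log(1+\beta r^2)\right)$. This is equivalent to $L_\FR$, with $c_1=\kappa$ and $c_2=\beta^{-1/2}$.
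\end{proof}

The absolute error $|y-\mu|$ is not admissible, since it learns no scale. It is convex and tolerates noise on exact labels, but it is subject to the range-dependent lower bound of~\cite{ckmy} when the clean labels are noisy.

\subsection{Learning Speed}\label{sec:speed}

Theorem~\ref{thm:landscape} concerns the population risk and gives no training time. We now consider learning from single examples. At each round $t$, an adversary who knows the past chooses an input with $0<\|\x_t\|\le1$ and a label law of the form~\eqref{eq:noise}, with rate $\eta_t\le\eta$. The learner predicts, and then $y_t$ is drawn from that law.

We give the parameter space the Fisher metric of the family $\Ncal(\w,A)$. A natural gradient step~\cite{amari} of size $h$, taken in the natural parameters of this family, reads $A_+^{-1}=A^{-1}+2h\nabla_AL$ and $\w_+=\w-hA_+\nabla_{\w}L$; see~\cite{khan}. By~\eqref{eq:grad}, for the Fisher--Rao loss this is
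\begin{equation}\label{eq:ng}
A_{t+1}^{-1}=A_t^{-1}-\frac{hb_t}{\sigma_t^2}\,\x_t\x_t^\T,\qquad
\w_{t+1}=\w_t+\frac{ha_t}{\sigma_t}\,A_{t+1}\x_t,
\end{equation}
where $z_t=(\mu_t,\sigma_t)\coloneqq z_{\w_t,A_t}(\x_t)$ and $(a_t,b_t)\coloneqq n(y_t,z_t)$. It is a rank-one update, costs $O(d^2)$ arithmetic operations, and keeps $A_t\succ0$ if $h<1$.

The learner requests $y_t$ and applies~\eqref{eq:ng} only when $\sigma_t$ exceeds a threshold $\tau$. Otherwise it commits to $\mu_t$ and leaves its parameters unchanged. This gives a guarantee of the `knows what it knows' type~\cite{kwik}.

\begin{theorem}\label{thm:exact}
Suppose that the clean labels are exactly $\w^{*\T}\x_t$, with $\|\w^*\|\le W$. Let $0<\varepsilon\le W$ and $0<\zeta<1$. Run the learner from $\w_1=\bm0$ and $A_1=W^2I$, with $h=\delta/4$ and $\tau=\zeta\sqrt\delta\,\varepsilon^2/(3dW)$. Over an infinite sequence of rounds, the expected number of requested labels is
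\[
O\left(\frac{d}{(1-2\eta)^2}\log\frac{2dW}{\varepsilon\zeta\delta}\right).
\]
Moreover, with probability at least $1-\zeta$, we have $|\mu_t-\w^{*\T}\x_t|\le\varepsilon$ at every round in which no label is requested.
\end{theorem}

\begin{proof}
Let $\Phi_t\coloneqq(\w^*-\w_t)^\T A_t^{-1}(\w^*-\w_t)$ and $F_t\coloneqq\Phi_t+\log\det(A_t/W^2)$, so that $F_1\le1$. Consider a round with an update. Put $z_t^*\coloneqq(\w^{*\T}\x_t,0)$ and $\xi\coloneqq(\w^{*\T}\x_t-\mu_t)/\sigma_t$. The rank-one formulae give $\x_t^\T A_{t+1}\x_t=\sigma_t^2/(1-hb_t)$ and $\det A_{t+1}=\det A_t/(1-hb_t)$. Hence
\[
F_{t+1}-F_t=-h(2a_t\xi+b_t\xi^2)+\frac{h^2a_t^2}{1-hb_t}-\log(1-hb_t).
\]
Now $-\log(1-u)\le u+u^2$ for $|u|\le1/2$, $a_t^2+b_t^2=1$, and $(2\xi,\xi^2-1)=V(z_t,z_t^*)/\sigma_t^2$. Therefore
\[
F_{t+1}-F_t\le-h\,\frac{\langle V(z_t,z_t^*),n(y_t,z_t)\rangle}{\sigma_t^2}+2h^2 .
\]
By item~1 of Lemma~\ref{lem:drift}, the conditional expectation of the right side is at most $-h\delta+2h^2=-\delta^2/8$.

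Let $N_t$ count the updates before round $t$, and put $K\coloneqq d\log\big(1+4W^2/(\delta\tau^2)\big)$. Each update increases the trace of $A_t^{-1}$ by at most $h/\tau^2$. By the arithmetic--geometric mean inequality and $1+uv\le(1+u)(1+v)$ for $u,v\ge0$,
\[
-\log\det(A_t/W^2)\le d\log\left(1+\frac{4W^2}{\delta\tau^2}\cdot\frac{\delta^2N_t}{16d}\right)\le K+\frac{\delta^2N_t}{16}.
\]
Thus $Z_t\coloneqq F_t+K+\delta^2N_t/8$ is a supermartingale, with $Z_1\le1+K$ and $Z_t\ge\Phi_t+\delta^2N_t/16\ge0$. It follows that $\Exp N_t\le16(1+K)/\delta^2$ for all $t$, and monotone convergence gives the first claim.

By the maximal inequality for non-negative supermartingales, $\sup_t\Phi_t\le(1+K)/\zeta$ with probability at least $1-\zeta$. Since $\log(1+u)\le\sqrt u$ and $\tau\le W$, we have $1+K\le3dW/(\sqrt\delta\,\tau)=\zeta\varepsilon^2/\tau^2$. On this event, whenever $\sigma_t\le\tau$, the Cauchy--Schwarz inequality gives $|\mu_t-\w^{*\T}\x_t|\le\sigma_t\sqrt{\Phi_t}\le\varepsilon$.
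\end{proof}

The number of labels is optimal up to the logarithm when $\eta\ge1/4$, $\zeta\le1/4$ and $\varepsilon<W/\sqrt d$. To see this, let the coordinates of $\w^*$ be $\pm W/\sqrt d$, let the noise flip signs with probability $\eta$, and present each basis vector until the learner commits. Any learner with the stated accuracy performs $d$ sequential tests between coins of biases $\eta$ and $1-\eta$, with error probabilities at most $1/4$. By Wald's lower bound~\cite{wald}, each test needs an expected number of labels at least a constant divided by the Kullback--Leibler divergence between the coins, which is $O(\delta^2)$.

For independent and identically distributed inputs, Theorem~\ref{thm:exact} shows that a uniformly chosen iterate among the first $\tilde O(d/(\delta^2\zeta))$ errs by more than $\varepsilon$ on a new input with probability at most $2\zeta$. The dependence on the dimension is nearly linear, against cubic in~\cite{dpt}. The guarantees differ, however: that work obtains exact recovery, and lets the adversary see the whole sample.

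We turn to clean labels that are noisy, with an unknown scale that varies with the input. We add a second weight vector $\uu_t$ to store this scale, and predict with
\[
z_t=(\mu_t,\sigma_t)\coloneqq z_{\w_t,\ \uu_t\uu_t^\T+2A_t}(\x_t).
\]
Fix $B>0$, and put $\gamma\coloneqq\delta/(192M^2)$, $h\coloneqq\gamma/12$, $\lambda_t\coloneqq h/(B^2+\sigma_t^2)$ and $v_t\coloneqq\uu_t^\T\x_t$. Starting from $\w_1=\uu_1=\bm0$ and $A_1=W^2I$, with $(a_t,b_t)\coloneqq n(y_t,z_t)$, we update at every round:
\begin{equation}\label{eq:damped}
\begin{aligned}
A_{t+1}^{-1}&=A_t^{-1}+\lambda_t(\gamma-b_t)\,\x_t\x_t^\T,\\
\w_{t+1}&=\w_t+\lambda_t\sigma_ta_t\,A_{t+1}\x_t,\\
\uu_{t+1}&=\uu_t+\lambda_t\big(b_tv_t+\gamma(\sigma_t-v_t)\big)A_{t+1}\x_t .
\end{aligned}
\end{equation}
Without the terms in $\gamma$, this is a natural gradient step of size $\lambda_t\sigma_t^2$ on $L_\FR$, for the family $\Ncal(\w,A)\otimes\Ncal(\uu,A)$. The terms in $\gamma$ damp the step towards the current prediction.

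\begin{theorem}\label{thm:noisy}
Suppose that the clean label of round $t$ is $M$-regular with centre $z_t^*=(\mu_t^*,\sigma_t^*)$, where $\sigma_t^*\le B$. Fix any $\w^*,\uu^*\in\R^d$ with $\|\w^*\|^2+\|\uu^*\|^2\le W^2$, and let $e_t\coloneqq\|(\w^{*\T}\x_t,\uu^{*\T}\x_t)-z_t^*\|$. Then, for every $T$, the updates~\eqref{eq:damped} satisfy
\[
\Exp\sum_{t=1}^T\min\left\{\|z_t-z_t^*\|^2,B^2\right\}
\le\frac{C}{\delta^2}\left(B^2d\log\left(2+\frac{TW^2}{B^2}\right)+\Exp\sum_{t=1}^T\left(\eta_t^2\sigma_t^{*2}+e_t^2\right)\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app}. To compare with~\cite{ckmy}, let the clean labels be $\w^{*\T}\x_t+sG_t$, with $G_t\sim\Ncal(0,1)$, $\|\w^*\|\le R$ and $s\le R$. Use the features $(\x_t,1)/\sqrt2$, with $B=R$ and $W=2R$, so that a comparator with $e_t=0$ exists. If $\hat y_t$ is $\mu_t$ clipped to $[-R,R]$, we obtain
\begin{equation}\label{eq:regret}
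\Exp\sum_{t=1}^T(\hat y_t-\w^{*\T}\x_t)^2=O\left(\frac{\eta^2s^2T+R^2d\log(2T)}{(1-2\eta)^2}\right).
\end{equation}
The bound of~\cite{ckmy}, which holds with high probability and for all subgaussian noise, is $O(\eta^2\log(1/\eta)s^2T)+\operatorname{poly}(R,s,d,\eta)\cdot o(T)$, and their algorithm solves semidefinite programs. They also show that a term of order $\eta^2s^2T$ is unavoidable. For $\eta$ bounded away from $1/2$, the first term of~\eqref{eq:regret} matches this lower bound. The second has the order of the classical regret bounds for uncorrupted labels of size $R$~\cite{azoury,vovk}. The learner does not need to know $s$.

\section{Conclusion and Perspectives}\label{sec:conclusion}

For regression with a learned variance, the Fisher--Rao loss is natural in an operational sense. It is the only admissible loss that is free of spurious critical points at all noise rates below $1/2$, and its natural gradient learns at essentially the speed that information theory allows. Both the robustness and the speed come from two geometric facts: the gradient of the loss has constant length, and the geodesics are straight lines in moment coordinates.

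Some questions remain. Theorem~\ref{thm:unique} produces critical points, and we have not shown that they can always be chosen to be local minima. The rates of Section~\ref{sec:speed} are for fixed features, and do not cover the training of hidden layers. For asymmetric clean noise, the method estimates the centre of the law, which need not be located at its mean. Finally, the role of straight geodesics suggests that, without scale equivariance, the tolerant losses may correspond to the projective metrics of Hilbert's fourth problem.

\begin{appendices}

\section{Regret Bound for the Damped Update}\label{app}

We treat the update as exponential weighting of a Gaussian density, as in~\cite{hoeven}. The damping plays the part of the quadratic correction in~\cite{metagrad}.

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Let $p_t$ be the density of $\Ncal(\w_t,A_t)\otimes\Ncal(\uu_t,A_t)$. Up to a constant, $-2\log p_t(\w^*,\uu^*)$ equals
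\[
F_t\coloneqq(\w^*-\w_t)^\T A_t^{-1}(\w^*-\w_t)+(\uu^*-\uu_t)^\T A_t^{-1}(\uu^*-\uu_t)+2\log\det(A_t/W^2).
\]
Fix a round and omit its index. Put $\rho^2\coloneqq\x^\T A\x$, so that $\sigma^2=v^2+2\rho^2$, and define
\[
g(z')\coloneqq\langle V(z,z'),n(y,z)\rangle-\gamma\|z'-z\|^2,\qquad z'\in\R^2 .
\]
With $\ell\coloneqq(\sigma a,\ bv+\gamma(\sigma-v))$, expanding around $(\mu,v)$ gives, for $\theta\in\R^2$,
\begin{equation}\label{eq:expand}
g\big((\mu,v)+\theta\big)=-2b\rho^2-\gamma(\sigma-v)^2+2\langle\ell,\theta\rangle+(b-\gamma)\|\theta\|^2 .
\end{equation}
Let $\chi\coloneqq\lambda(b-\gamma)\rho^2$. Then $|\chi|\le2\lambda\rho^2\le\lambda\sigma^2\le h\le1/2$, so $A_{t+1}\succ0$. Completing the square in~\eqref{eq:expand} shows that~\eqref{eq:damped} is equivalent to
\[
p_{t+1}(\w',\uu')=Z^{-1}\,p_t(\w',\uu')\exp\left(\frac\lambda2\,g(\w'^\T\x,\uu'^\T\x)\right)
\]
for a normalising constant $Z$. Under $p_t$, the vector $\theta$ has law $\Ncal(0,\rho^2I_2)$, and the Gaussian integral gives
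\[
2\log Z=-2\lambda b\rho^2-\lambda\gamma(\sigma-v)^2-2\log(1-\chi)+\frac{\lambda^2\rho^2\|\ell\|^2}{1-\chi}.
\]
Here $-2\log(1-\chi)\le2\chi+2\chi^2\le2\chi+4h\lambda\rho^2$. Since $|v|\le\sigma$, we have $\|\ell\|^2\le10\sigma^2$, so the last term is at most $20h\lambda\rho^2$. Altogether, $2\log Z\le(24h-2\gamma)\lambda\rho^2=0$, and therefore
\[
F_{t+1}-F_t\le-\lambda\,g(\w^{*\T}\x,\uu^{*\T}\x).
\]

Restore the index, and let $D_t\coloneqq\|z_t-z_t^*\|$. The coefficient $\delta/(48M^2)$ in~\eqref{eq:drift} equals $4\gamma$, and the damping term of $g$ is at most $2\gamma(D_t^2+e_t^2)$ in absolute value. Thus the expectation $\Exp_t$ over $y_t$ satisfies
\[
\Exp_t[F_{t+1}-F_t]\le-2\gamma\lambda_tD_t^2+\frac{C\lambda_t}{\delta}\left(e_t^2+\eta_t^2\sigma_t^{*2}\right).
\]
We have $\lambda_t\le h/B^2$. Also, $\sigma_t\le B+D_t$ gives $B^2+\sigma_t^2\le5\max\{B^2,D_t^2\}$, so $\lambda_tD_t^2\ge h\min\{D_t^2,B^2\}/(5B^2)$. For fixed $T$ the iterates are bounded, and we may sum and take expectations:
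\[
\frac{2\gamma h}{5B^2}\,\Exp\sum_{t=1}^T\min\{D_t^2,B^2\}
\le F_1-\Exp F_{T+1}+\frac{Ch}{\delta B^2}\,\Exp\sum_{t=1}^T\left(e_t^2+\eta_t^2\sigma_t^{*2}\right).
\]
Finally, $F_1\le1$. Since $\lambda_t(\gamma-b_t)\le2h/B^2\le1/B^2$, we have $W^2A_{T+1}^{-1}\preceq(1+TW^2/B^2)I$, and so $F_{T+1}\ge-2d\log(1+TW^2/B^2)$. As $\gamma/\delta$ and $h/\delta$ depend only on $M$, the theorem follows.
\end{proof}

\end{appendices}

\end{document}
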